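\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ring}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fF}{\mathfrak{F}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Gal}{Gal}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[B\'ezout rings and finite-gap potentials]{Controllability of networks of second order p.d.e.\ with a potential: B\'ezout rings and finite-gap theory}
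\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Woittennek and Mounier described networks of constant coefficient heat or wave type equations with commensurate lengths by modules over a B\'ezout domain. We determine all integrable potentials $V$ for which this extends to $w_{xx}=aw_{tt}+bw_t+(c+V(x))w$. The corresponding ring, built from the transfer matrices between rational points of $[0,1]$, is a B\'ezout domain if and only if $V$ is piecewise finite-gap, with finitely many rational break points and the same desingularized spectral curve on all pieces. For every other $V$, some network with one branch is spectrally controllable and torsion free, but not projective, over this ring. The proof rests on an inverse theorem: the same potentials are exactly those whose Dirichlet and Neumann--Dirichlet characteristic functions are algebraically dependent over the rational functions. If $a>0$ and $V$ is real, analytic, $1$-periodic and not finite-gap, then no larger ring of Mikusi\'nski operators with compact support is a B\'ezout domain either.
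\end{abstract}
\maketitle

\section{Introduction}

In the module theoretic approach to linear control, a flat output is a basis of the system module. How hard it is to decide whether a basis exists depends on the coefficient ring. B\'ezout domains are particularly convenient, since every finitely generated torsion free module over them is free. Breth\'e and Loiseau \cite{BL} and Gl\"using-L\"uer\ss en \cite{GL} found such a ring for systems with commensurate delays. Woittennek and Mounier \cite{WM} found one for boundary coupled parabolic or hyperbolic equations of second order. They concluded that freeness, torsion freeness and spectral controllability coincide for these networks.

The results of \cite{WM} require commensurate lengths, constant coefficients, and one characteristic polynomial for all branches. The role of the first assumption is familiar from delay systems, where incommensurate delays destroy the B\'ezout property \cite{GVZ,VZ}. The role of the other two is less clear. A single parabolic equation with rough coefficients and separated boundary conditions still has a flat parametrization \cite{MRR}. Hautus type criteria are available for hyperbolic systems with variable diagonal coefficients \cite{CFMS}. On the other hand, the division algorithm of \cite{WM} is built on the addition formulas for $\cosh$ and $\sinh$, and these are lost when the coefficients vary.

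Here we keep the lengths commensurate and allow an arbitrary integrable potential on each branch. We find exactly when the B\'ezout property survives, and we show that the equivalence of the three controllability notions survives in the same cases (Theorem~\ref{thm:main}). The potential must consist of finitely many finite-gap pieces, that is, of solutions of stationary Korteweg--de Vries equations. The pieces must have rational end points and the same desingularized spectral curve. Lam\'e and soliton potentials are thus allowed, whereas a nonconstant linear potential, or two different constants on two branches, is not. For every excluded potential we construct a network with one branch and one input which is spectrally controllable and torsion free but has no basis. These statements concern the ring formed as in \cite{WM}. For hyperbolic equations with a real, analytic, periodic potential we prove in addition that the B\'ezout property cannot be restored by adjoining any operators of compact support (Theorem~\ref{thm:larger}).

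The sufficiency of our condition combines the argument halving of \cite{WM} with the Baker--Akhiezer functions of finite-gap theory, for which we refer to \cite{GH}. Necessity is the main part of the work. It follows from an inverse theorem (Theorem~\ref{thm:inverse}): one algebraic relation, of any degree, between two characteristic functions of a Sturm--Liouville problem forces the piecewise finite-gap structure. The closest results known to us are of two kinds. The theorems of Borg, Hochstadt and Flaschka \cite{Borg,Hoch,Fla} derive differential equations for a periodic potential with finitely many open gaps. Their hypothesis yields a particular quadratic relation between our two functions. In the opposite direction, the Picard--Vessiot extension of a finite-gap equation has transcendence degree one \cite[Theorem~3.4]{Bre}; see also \cite{MRZ}. Our theorem assumes neither periodicity nor smoothness, and it uses the values of the solutions at a single point. Its proof joins a Picard type theorem to layer peeling \cite{BK}, and each layer is identified by a variant of Bennewitz's proof \cite{Ben} of Simon's local Borg--Marchenko theorem \cite{Sim}.

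Section~\ref{sec:models} introduces the networks, their ring and the admissible potentials. Sufficiency is proved in Section~\ref{sec:bezout} and the inverse theorem in Section~\ref{sec:inverse}. Section~\ref{sec:control} contains the controllability results. In Section~\ref{sec:example} one network is examined with the Lam\'e and with the Mathieu potential. The Picard type theorem is proved in the appendix.

\section{Networks with a potential as convolutional systems}\label{sec:models}

\subsection{The class of models}
Let $s$ stand for the time derivative, and fix
\[
 V\in L^1(0,1),\qquad \sigma=as^2+bs+c,\quad a,b,c\in\RR,\quad a\geqslant0,\quad (a,b)\ne(0,0).
\]
The potential may be complex unless stated otherwise. A \emph{$V$-network} has finitely many branches and a vector $u$ of lumped inputs. The $i$-th branch is a copy of an interval $[x_{i,0},x_{i,1}]\subset[0,1]$ with rational end points. Writing a prime for $\partial_x$, the equations are
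\begin{equation}\label{eq:model}
 w_i''=(\sigma+V)w_i,\qquad
 \sum_i\sum_{j=0}^1 D_{i,j}\begin{pmatrix}w_i(x_{i,j})\\ w_i'(x_{i,j})\end{pmatrix}+Du=0,
\end{equation}
where $D_{i,j}$ and $D$ are matrices over $\RR[s]$. This covers networks with commensurate lengths and a separate potential on each branch: lay the branches end to end and rescale the total length to $1$. Inputs act only through the boundary conditions.

\subsection{Transfer matrices and the system module}
Denote by
\[
 \Phi(x,\xi)=\begin{pmatrix}C(x,\xi)&S(x,\xi)\\ C'(x,\xi)&S'(x,\xi)\end{pmatrix},\qquad \Phi(\xi,\xi)=I,
\]
the fundamental matrix of $w''=(z+V)w$. It is entire in $z$, has determinant $1$, and satisfies $\Phi(x,\xi)\Phi(\xi,\zeta)=\Phi(x,\zeta)$. When the spatial arguments are omitted, they are $(1,0)$. Thus $S$ and $C$ are the characteristic functions of the Dirichlet and Neumann--Dirichlet problems on $[0,1]$.

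Put $z=k^2$ and $d=x-\xi$. Uniformly in $x,\xi$ and for $|k|\geqslant1$ one has \cite[\S1.1]{FY}
\begin{equation}\label{eq:asym}
 C(x,\xi)=\cosh kd+O\Big(\frac{e^{|d\re k|}}{|k|}\Big),\qquad
 S(x,\xi)=\frac{\sinh kd}{k}+O\Big(\frac{e^{|d\re k|}}{|k|^2}\Big),
\end{equation}
and all entries of $\Phi(x,\xi)$ are $O(|k|e^{|d\re k|})$.

Let $K=\CC(z)$, and let $\cB$ be the $K$-algebra generated by the entries of $\Phi(x,\xi)$ for $x,\xi\in\QQ\cap[0,1]$. The substitution $z=\sigma(s)$ embeds $K$ in $\tilde K=\CC(s)$. Let $\tilde\cB$ be the algebra of meromorphic functions of $s$ generated by $\tilde K$ and $\cB$. Then
\begin{equation}\label{eq:tensor}
 \tilde\cB\cong\tilde K\otimes_K\cB .
\end{equation}
Indeed, $\tilde K=K$ if $a=0$. If $a>0$, then $\tilde\cB=\cB\oplus(2as+b)\cB$ is the decomposition into even and odd parts under $s\mapsto-s-b/a$.

With $\cO$ the ring of entire functions of $s$, our coefficient ring is
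\[
 \Ring_V=\tilde\cB\cap\cO .
\]
We identify operators with their Laplace transforms. By the above estimates, the elements of $\Ring_V$ are distributions of compact support if $a>0$. They are entire functions of order at most $1/2$, hence ultradistributions supported at the origin, if $a=0$. The ring $\Ring_0$ is the ring $\Ring_\QQ$ of \cite{WM}; cf.\ \cite[App.~B.2]{WM}.

\begin{definition}
Expressing the boundary values in \eqref{eq:model} by $w_i(x_{i,0})$ and $w_i'(x_{i,0})$ gives linear relations between these variables and $u$, with a matrix $P$ over $\Ring_V$. The \emph{system} $\Sigma$ of the network is the $\Ring_V$-module presented by $P$. It is \emph{spectrally controllable} if the rank of $P(s)$ is the same for all $s\in\CC$.
\end{definition}

\subsection{Finite-gap potentials}
We use the algebraic definition, which allows singular spectral curves and does not require periodicity; see \cite[Ch.~1]{GH} and \cite[Definition~3.1]{Bre}.

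\begin{definition}
The potential $V$ is \emph{finite-gap} on a compact interval $J$ if there are polynomials $F,G,H$ in $z$, not all zero, whose coefficients are absolutely continuous on $J$, such that
\begin{equation}\label{eq:lax}
 F'=2G,\qquad G'=(z+V)F-H,\qquad H'=-2(z+V)G .
\end{equation}
\end{definition}

We recall the standard consequences. Clearly $F\ne0$; let $n$ be its degree, and write $F_j,G_j,H_j$ for the coefficients of $z^j$. Then $\deg G\leqslant n$, $\deg H=n+1$, $H_{n+1}=F_n$ and $H_{n+1}'=-2G_n=-F_n'$. Hence $G_n=0$ and $F_n$ is a constant, which we normalize to $1$. Moreover $V=H_n-F_{n-1}$ almost everywhere, with $F_{-1}=0$. So \eqref{eq:lax} is an autonomous polynomial system for the coefficients, and $V$ is analytic on $J$.

The polynomial $Q=G^2+FH$ is independent of $x$ and monic of degree $2n+1$. Write $Q$ as a square times a monic squarefree polynomial $R$. We call $R$, which has odd degree, the \emph{reduced spectral polynomial}. Choose $\sqrt Q\sim k^{2n+1}$. For large $|k|$, uniformly on $J$, we have
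\begin{equation}\label{eq:mu}
 \mu:=\frac{G+\sqrt Q}{F}=k+O(k^{-1}),\qquad \mu'+\mu^2=z+V ,
\end{equation}
where the second relation follows from \eqref{eq:lax} and $F\mu^2=2G\mu+H$. It determines the Laurent coefficients of $\mu(x)$ at $k=\infty$ recursively from the derivatives of $V$ at $x$. Since $K(\mu(x))=K(\sqrt R)$, the polynomial $R$ depends only on $V|_J$.

\begin{definition}
The potential $V$ is \emph{admissible} if there are rational numbers $0=x_0<\dots<x_l=1$ such that $V$ is finite-gap on each $[x_{j-1},x_j]$, with the same reduced spectral polynomial for all $j$.
\end{definition}

\begin{remark}\label{rem:smooth}
An admissible $V\in C^\infty[0,1]$ is finite-gap on all of $[0,1]$. Indeed, the two functions $\mu$ agree at a break point, and so do the ratios $G/F$ and $H/F$. After multiplication by polynomials in $z$, the two solutions of \eqref{eq:lax} therefore join continuously.
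\end{remark}

\begin{example}
A constant $V_0$ has $F=1$ and $R=z+V_0$, so a step function is admissible only if it is constant. The potentials $0$, $2/(x+1)^2$ and $-2/\cosh^2x$ have $Q=z$, $z^3$ and $z(z-1)^2$. All three have $R=z$ and may be combined in one network.

A polynomial $V$ of degree $e\geqslant1$ is finite-gap on no interval. In fact, \eqref{eq:lax} gives $4F_{j-1}'=F_j'''-4VF_j'-2V'F_j$. Thus $F_{n-j}$ would be a polynomial in $x$ of degree exactly $je$, which contradicts $F_{-1}=0$.
\end{example}

\section{The ring $\Ring_V$ is a B\'ezout domain for admissible potentials}\label{sec:bezout}

\subsection{Exponentials on the spectral curve}\label{sec:BA}
Let $R$ be monic, squarefree and of odd degree. Let $\Gamma$ be the compact Riemann surface with function field $L=K(\sqrt R)$. It has one point $\infty$ above $z=\infty$. There $1/k$ is a local coordinate, whose sign we fix by $\sqrt R\sim k^{\deg R}$. A star denotes composition with the involution which exchanges the two sheets, so $k^*=-k$.

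For $d\in\RR$, let $E_d$ be the set of meromorphic functions $\psi$ on $\Gamma\setminus\{\infty\}$ such that $e^{-dk}\psi$ is meromorphic at $\infty$. Then
\[
 E_0=L,\qquad E_dE_e\subset E_{d+e},\qquad E_d^*=E_{-d}.
\]
A nonzero element of $E_d$ has its inverse in $E_{-d}$, so $\dim_LE_d\leqslant1$. Such an element is asymptotic to a nonzero multiple of $k^\nu e^{dk}$ for some $\nu\in\ZZ$. Letting $k\to+\infty$ shows that the sum of the spaces $E_d$ is direct.

The next lemma is the classical representation by Baker--Akhiezer functions. It will replace the addition formulas.

\begin{lemma}\label{lem:BA}
Let $V$ be finite-gap on $J$ with reduced spectral polynomial $R$. Let $x,\xi\in J$ and $d=x-\xi$. Then $E_d\ne0$, and the entries of $\Phi(x,\xi)$ span $E_d+E_{-d}$ over $L$.
\end{lemma}

\begin{proof}
The function $\psi=C(x,\xi)+\mu(\xi)S(x,\xi)$ is meromorphic on $\Gamma\setminus\{\infty\}$. For large $|k|$, \eqref{eq:mu} gives
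\[
 \psi=\exp\int_\xi^x\mu=e^{dk}\big(1+O(k^{-1})\big),\qquad \psi'=\mu(x)\psi .
\]
Thus $0\ne\psi\in E_d$, and
\[
 \Phi(x,\xi)=T(x)\begin{pmatrix}\psi&0\\0&\psi^*\end{pmatrix}T(\xi)^{-1},\qquad
 T(x)=\begin{pmatrix}1&1\\ \mu(x)&\mu(x)^*\end{pmatrix}\in GL_2(L).\qedhere
\]
\end{proof}

\subsection{Ideals in $\tilde\cB$ and $\Ring_V$}
The following two proofs adapt the two stages of \cite[\S3]{WM}. We replace the division algorithm by Galois descent; the halving of the argument remains essential.

\begin{proposition}\label{prop:B}
If $V$ is admissible, then $\cB$ has transcendence degree one over $K$, and $\tilde\cB$ is a B\'ezout domain.
\end{proposition}

\begin{proof}
Put $\cE=\bigoplus_{d\in\QQ}E_d$. Factoring a transfer matrix at the break points and using Lemma~\ref{lem:BA} gives $L\cB\subset\cE$. By the same lemma, $L\cB$ contains $E_d\ne0$ for all small rational $d$. Hence $\cE=L\cB=\cB\oplus\sqrt R\,\cB\cong L\otimes_K\cB$. For each $n\geqslant1$, the subring $\bigoplus_{j\in\ZZ}E_{j/n}$ is a Laurent polynomial ring in one variable over $L$. These subrings form a directed family with union $\cE$, which proves the first assertion.

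Let $\tilde L$ be the field obtained from $\tilde K$ by adjoining a square root of $R(\sigma(s))$, and embed $L$ in it. By \eqref{eq:tensor},
\[
 \tilde\cE:=\tilde L\otimes_{\tilde K}\tilde\cB\cong\tilde L\otimes_L\cE=\bigoplus_{d\in\QQ}\tilde E_d,
 \qquad \tilde E_d=\tilde L\otimes_LE_d .
\]
This is a directed union of Laurent polynomial rings over $\tilde L$. It is therefore a B\'ezout domain, and its units are the nonzero elements of the spaces $\tilde E_d$. If $\tilde L=\tilde K$, the proof is complete.

Otherwise the conjugation of $\tilde L/\tilde K$ extends $*$ to $\tilde\cE$. Its fixed ring is $\tilde\cB$, and $\tilde E_d^*=\tilde E_{-d}$. Let $p,q\in\tilde\cB$ be nonzero, and let $h$ generate $(p,q)\tilde\cE$. This ideal is invariant under $*$, so $h^*=\varepsilon h$ with $\varepsilon\in\tilde E_d$ for some $d$. Multiplying $h$ by a nonzero $\psi\in\tilde E_{d/2}$ replaces $\varepsilon$ by $\varepsilon\psi^*/\psi\in\tilde L$. We may thus assume $\varepsilon\in\tilde L$. As $\varepsilon\varepsilon^*=1$, Hilbert's Theorem~90 gives $\varepsilon=\lambda/\lambda^*$ with $\lambda\in\tilde L$. Replacing $h$ by $\lambda h$ we obtain $h^*=h$.

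Now $h$, $p/h$ and $q/h$ lie in $\tilde\cB$. Averaging a representation $h=fp+gq$ with its conjugate gives one with coefficients in $\tilde\cB$. Hence $(p,q)\tilde\cB=h\tilde\cB$.
\end{proof}

\begin{theorem}\label{thm:bezout}
If $V$ is admissible, then $\Ring_V$ is a B\'ezout domain, and each of its elements without zeros is a unit.
\end{theorem}

\begin{proof}
Let $p,q\in\Ring_V$ be nonzero, and let $h$ generate $(p,q)\tilde\cB$. Every element of $\tilde\cB$ has finitely many poles. At all but finitely many points, the order of $h$ is therefore the smaller of the orders of $p$ and $q$. After multiplying $h$ by a rational function, this holds at every point. Then $h$, $p/h$ and $q/h$ belong to $\Ring_V$, and the last two have no common zero.

Clearing denominators in a B\'ezout identity over $\tilde\cB$ shows that the ideal $(p/h,q/h)$ of $\Ring_V$ contains a nonzero polynomial. A maximal ideal containing it would contain some $s-s_0$. But $(s-s_0)\Ring_V$ is the kernel of evaluation at $s_0$ and is itself maximal, so $s_0$ would be a common zero. Thus $(p/h,q/h)=\Ring_V$ and $(p,q)=(h)$.

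Let $r\in\Ring_V$ have no zeros. If $a=0$, then $r$ has order at most $1/2$ and is constant. If $a>0$, then $r=e^{\alpha s+\beta}$ by Hadamard's theorem. In this case $r(-s-b/a)$ belongs to $\Ring_V$, and its product with $r$ is a nonzero constant.
\end{proof}

\section{Algebraic dependence forces the potential to be admissible}\label{sec:inverse}

We now start from an arbitrary $V\in L^1(0,1)$ and an algebraic relation between $C$ and $S$. We first recover the spectral curve, and then the potential on successive intervals of equal length.

\subsection{Recovering the spectral curve}

\begin{proposition}\label{prop:curve}
Suppose that $C$ and $S$ are algebraically dependent over $K$. Then there are a monic squarefree polynomial $R$ of odd degree and an integer $M\geqslant1$ such that, in the notation of Section~\ref{sec:BA},
\[
 C,\,S\in\bigoplus_{j\in\ZZ}E_{j/M}.
\]
\end{proposition}

\begin{proof}
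\textbf{Step 1.} Regard $C$, $S$ and the elements of the algebraic closure $\bar K$ as germs of functions of $k$, as in Appendix~\ref{app}. By \eqref{eq:asym}, Proposition~\ref{prop:picard} applies to $\bar K[C,S]$ with $f=S$. Thus $\fF=\bar K(C,S)$ has genus zero, and the poles of $C$ and $S$ are the places $P_+$ and $P_-$ defined by $k\to\pm\infty$.

The function $m=-C/S$ satisfies $m\sim-|k|$ on the real axis. It is therefore finite at $P_\pm$. Its values $m_\pm\in\bar K$ differ from $m$ by exponentially small terms on the respective half-axes. Hence $m_+\sim-k$ and $m_-\sim k$. In particular $m_+\ne m_-$, $P_+\ne P_-$ and $m_+\notin K$.

\textbf{Step 2.} An algebraic function which is meromorphic in the whole $z$-plane is rational. So $K$ is algebraically closed in $K(C,S)$, and $\fF\cong\bar K\otimes_KK(C,S)$. The group $\Gal(\bar K/K)$ thus acts on $\fF$, fixing $C$ and $S$. It permutes the places $P_\pm$, and it permutes the values $m_\pm$ in the same way. Consequently $L=K(m_+)$ is quadratic over $K$, the conjugate of $m_+$ is $m_-$, and $\Gal(\bar K/L)$ fixes both places. The rational function $(m_+-m_-)^2$ is asymptotic to $4z$. Hence $L=K(\sqrt R)$ with $R$ monic, squarefree and of odd degree.

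Since the genus is zero, there is $t\in\fF$ with divisor $P_--P_+$. The group $\Gal(\bar K/L)$ multiplies $t$ by elements of $\bar K^\times$. By Hilbert's Theorem~90 we may rescale $t$ so that it is invariant, that is, $t\in L(C,S)$. The integral closure of $\bar K[C,S]$ in $\fF$ is $\bar K[t,t^{-1}]$. The coefficients of $C$ and $S$ as Laurent polynomials in $t$ are unique, hence invariant. Therefore
\[
 C,\,S\in L[t,t^{-1}].
\]

\textbf{Step 3.} Let $M$ be the order of the pole of $S$ at $P_+$. It remains to prove that $t\in E_{1/M}$. Being in $L(C,S)$, the function $t$ is meromorphic on $\Gamma\setminus\{\infty\}$. Both $t$ and $t^{-1}$ satisfy monic equations over $K[C,S]$. By \eqref{eq:asym}, $t$ is thus holomorphic and free of zeros for all large $|k|$, with $\log|t|=O(|k|)$, and $\log|t|=O(\log|k|)$ on the imaginary axis.

Write $t=k^\nu e^{h(k)}$ with $\nu\in\ZZ$ and $h$ holomorphic for large $|k|$. As $\re h=O(|k|)$, there is $\kappa\in\CC$ such that $h-\kappa k$ is holomorphic at infinity. The bound on the imaginary axis shows that $\kappa$ is real. Finally $S/t^M$ has neither a zero nor a pole at $P_+$, so $\log|S/t^M|=o(k)$ as $k\to+\infty$. Hence $\kappa=1/M$.
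\end{proof}

\subsection{Recovering the potential}
Fix $R$ and $M$ as above and put $\delta=1/(2M)$. For $\xi\in[0,1]$ consider the property
\begin{equation}\label{eq:layer}
 C(1,\xi),\ S(1,\xi)\in\bigoplus_{j\in\ZZ}E_{1-\xi+2j\delta}.
\end{equation}
The distance $2\delta$ between the exponents will identify $V$ on an interval of length $\delta$. As in \cite{Ben}, we apply the Phragm\'en--Lindel\"of principle to the product of a decaying and a growing solution.

\begin{lemma}\label{lem:layer}
Suppose that \eqref{eq:layer} holds for some $\xi\in[0,1-\delta]$. Then $V$ is finite-gap on $[\xi,\xi+\delta]$ with reduced spectral polynomial $R$, and \eqref{eq:layer} holds with $\xi+\delta$ in place of $\xi$.
\end{lemma}

\begin{proof}
Let $k\to+\infty$. By \eqref{eq:asym}, the highest nonzero components of $C(1,\xi)$ and $S(1,\xi)$ both lie in $E_{1-\xi}$. Their quotient belongs to $L$. So there are $m_0\in L$, with $m_0\sim-k$, and $A\geqslant0$ such that
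\[
 m:=-\frac{C(1,\xi)}{S(1,\xi)}=m_0+O(k^Ae^{-2\delta k}).
\]
Let $0\leqslant d=x-\xi\leqslant\delta$. The solution $C(x,\xi)+mS(x,\xi)$ equals $1$ at $\xi$ and $0$ at $1$. It is therefore $S(x,1)/S(\xi,1)$, which is $O(e^{-dk})$. Put
\[
 \psi=C(x,\xi)+m_0S(x,\xi),\qquad \psi^*=C(x,\xi)+m_0^*S(x,\xi).
\]
Then
\[
 \psi=O(e^{-dk})+O(k^Ae^{(d-2\delta)k})=O(k^Ae^{-dk}),\qquad \psi^*=O(e^{dk}).
\]

Let $\chi\in\CC[z]$ be a monic common denominator of $m_0+m_0^*$ and $m_0m_0^*$. The functions
\[
 F=\chi\psi\psi^*,\qquad G=\tfrac12F',\qquad H=-\chi\psi'(\psi^*)'
\]
are entire in $z$, and they satisfy \eqref{eq:lax} because $\psi$ and $\psi^*$ solve $w''=(z+V)w$. As a function of $k$, $F$ is even and of exponential type. It is $O(|k|^{A+2\deg\chi})$ on the real axis by the preceding estimates, and on the imaginary axis by \eqref{eq:asym}. The Phragm\'en--Lindel\"of principle extends this bound to the four quadrants. Hence $F$ is a polynomial in $z$, of degree bounded independently of $x\in[\xi,\xi+\delta]$.

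The Taylor coefficients of $F,G,H$ in $z$ are absolutely continuous in $x$. The first two equations of \eqref{eq:lax} now show that $G$ and $H$ are also polynomials of bounded degree. At $x=\xi$ we find $F=\chi\ne0$ and
\[
 Q=G^2+FH=\tfrac14\chi^2(m_0-m_0^*)^2 .
\]
Since $m_0-m_0^*\sim-2k$, this is $R$ times a nonzero square in $K$. The first assertion follows.

By Lemma~\ref{lem:BA}, the entries of $\Phi(\xi,\xi+\delta)$ lie in $E_\delta+E_{-\delta}$. The second assertion follows from the first row of $\Phi(1,\xi+\delta)=\Phi(1,\xi)\Phi(\xi,\xi+\delta)$.
\end{proof}

\begin{theorem}\label{thm:inverse}
A potential $V\in L^1(0,1)$ is admissible if and only if $C$ and $S$ are algebraically dependent over $\CC(z)$.
\end{theorem}

\begin{proof}
Admissibility implies dependence by Proposition~\ref{prop:B}. Conversely, Proposition~\ref{prop:curve} gives \eqref{eq:layer} for $\xi=0$. Applying Lemma~\ref{lem:layer} $2M$ times shows that $V$ is finite-gap, with the same $R$, on each of the intervals $[(j-1)/(2M),\,j/(2M)]$, $1\leqslant j\leqslant2M$.
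\end{proof}

\section{Controllability analysis}\label{sec:control}

\subsection{A network without a basis}
For $\alpha,\beta\in\RR$, consider the single branch $[0,1]$ with one input and the boundary conditions
\begin{equation}\label{eq:one}
 w'(0)=u,\qquad w(1)=\alpha w(0)+\beta u .
\end{equation}
Its system $\Sigma_{\alpha,\beta}$ is generated by $w(0)$ and $u$, subject to
\[
 p\,w(0)+q\,u=0,\qquad p=C-\alpha,\quad q=S-\beta .
\]

\begin{proposition}\label{prop:counter}
Suppose that $C$ and $S$ are algebraically independent over $K$. Then, for almost all $(\alpha,\beta)\in\RR^2$, the system $\Sigma_{\alpha,\beta}$ is spectrally controllable and torsion free, but not projective.
\end{proposition}

\begin{proof}
Since $\tilde K/K$ is algebraic, $B_0=\tilde K[C,S]$ is a polynomial ring in two variables. Write $\tilde\cB$ as an increasing union of finitely generated $B_0$-algebras $B_n$, $n\geqslant1$. By generic freeness \cite[Theorem~14.4]{Eis}, there are nonzero $h_n\in B_0$ such that $B_n[1/h_n]$ is a free module over $B_0[1/h_n]$. It is nonzero because $B_n$ is a domain.

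For almost all $(\alpha,\beta)$, all the elements $h_n(\alpha,\beta)\in\tilde K$ are nonzero. For each $\alpha$, the function $p$ has countably many zeros, so $p$ and $q$ have a common zero for only countably many $\beta$. Thus, for almost all pairs, no $h_n$ lies in the maximal ideal $(p,q)B_0$, and $p,q$ have no common zero. Fix such a pair. The system is then spectrally controllable.

The ideal $(p,q)$ is proper in $B_0[1/h_n]$, hence by freeness in $B_n[1/h_n]$. It is therefore proper in every $B_n$, in $\tilde\cB$, and in $\Ring_V$. If $\Sigma_{\alpha,\beta}$ were projective, the injection $\Ring_V\to\Ring_V^2$, $r\mapsto(rp,rq)$, would split, and $(p,q)$ would be the unit ideal. So $\Sigma_{\alpha,\beta}$ is not projective.

A torsion element is represented by a vector $(\rho p,\rho q)\in\Ring_V^2$ with $\rho$ in the field of fractions. Choose $n$ with $\rho p,\rho q\in B_n$. Expand the identity $q(\rho p)=p(\rho q)$ in a basis of $B_n[1/h_n]$. As $p$ and $q$ are coprime in $B_0[1/h_n]$, we obtain $\rho\in B_n[1/h_n]$. The ideal $\{r\in B_n: r\rho\in B_n\}$ thus contains $p$, $q$ and a power of $h_n$, and hence contains $1$. So $\rho\in\tilde\cB$. Since $p$ and $q$ have no common zero, $\rho$ is entire. Therefore $\rho\in\Ring_V$, and the torsion element is zero.
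\end{proof}

\begin{remark}
The same proof applies if $\tilde\cB$ is replaced by any countably generated $\CC(s)$-algebra of meromorphic functions containing it. Only the exceptional set of pairs changes.
\end{remark}

\subsection{The classification}
The preceding results combine to give the main theorem.

\begin{theorem}\label{thm:main}
Let $V\in L^1(0,1)$ and let $\sigma$ be as in Section~\ref{sec:models}. The following are equivalent.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\Ring_V$ is a B\'ezout domain.
\item For the system of every $V$-network, freeness, torsion freeness and spectral controllability are equivalent.
\item Every system $\Sigma_{\alpha,\beta}$ which is torsion free and spectrally controllable is projective.
\item $C$ and $S$ are algebraically dependent over $\CC(z)$.
\item $V$ is admissible.
\end{enumerate}
In this case the system of every $V$-network is the direct sum of its torsion submodule and a free module.
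\end{theorem}

\begin{proof}
Conditions (iv) and (v) are equivalent by Theorem~\ref{thm:inverse}, and (v) implies (i) by Theorem~\ref{thm:bezout}. Finitely generated torsion free modules over a B\'ezout domain are free. Hence (i) implies (iii) and the final assertion. Clearly (ii) implies (iii), and (iii) implies (iv) by Proposition~\ref{prop:counter}.

It remains to deduce (ii) from (v). We already know that freeness and torsion freeness coincide. If $\Sigma$ is free, the dimension of $\Sigma/(s-s_0)\Sigma$ does not depend on $s_0$, so the rank of $P(s_0)$ is constant. Conversely, let this rank be constant, equal to $r$. The minors of $P$ of order $r+1$ vanish, and those of order $r$ have no common zero. By Theorem~\ref{thm:bezout} the latter generate a principal ideal, whose generator has no zeros and is a unit. Thus $\Sigma$ is projective \cite[Proposition~20.8]{Eis}, hence torsion free.
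\end{proof}

\subsection{Larger coefficient rings}
One may try to recover the B\'ezout property by admitting more operators. Let $\cA$ be the ring of entire functions $f$ for which there is $T\geqslant0$ such that
\[
 f(s)=O\big(e^{T|\re s|+\varepsilon|s|}\big)\quad\text{for every }\varepsilon>0 .
\]
It contains $\Ring_V$. It also contains the transforms of all Mikusi\'nski operators with compact support, since these are of Cartwright class with respect to the imaginary axis \cite{Bur}.

Let $V$ be real and extended with period $1$. We use the following facts about Hill's operator $-\partial_x^2+V$, whose spectral parameter is $-z$. The zeros $z_n$ of $S$ are real and simple, and $z_n=-\pi^2n^2+O(1)$ \cite[\S1.1]{FY}. For each $\xi$, the $n$-th Dirichlet eigenvalue on $[\xi,\xi+1]$ lies in the $n$-th closed spectral gap, which may be a point \cite[Ch.~3]{East}. If $V$ is analytic on $\RR$, the length $\gamma_n$ of this gap is $O(e^{-\eta n})$ for some $\eta>0$ \cite{Tru}.

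\begin{lemma}\label{lem:gap}
If $V$ is real, then $|C'|+|S'-C|=O(n^2\gamma_n)$ at $z=z_n$.
\end{lemma}

\begin{proof}
Periodicity gives $\Phi(\xi+1,\xi)=\Phi(\xi,0)\,\Phi\,\Phi(\xi,0)^{-1}$. At $z=z_n$, the upper right entry of this identity is
\[
 S(\xi+1,\xi)=(S'-C)\,C(\xi,0)S(\xi,0)-C'\,S(\xi,0)^2 .
\]
The function $S(\xi+1,\xi)$ has a real zero within $\gamma_n$ of $z_n$. Its $z$-derivative is bounded on the negative axis, uniformly in $\xi$, by \eqref{eq:asym} and Cauchy's estimate. So the left side is $O(\gamma_n)$.

Take $\xi=1/(4n)$ and $\xi=3/(4n)$. By \eqref{eq:asym}, $C(\xi,0)=\pm2^{-1/2}+o(1)$ and $\pi nS(\xi,0)=2^{-1/2}+o(1)$. We obtain two linear equations for $(S'-C)/(\pi n)$ and $C'/(\pi n)^2$. Their matrix tends to an invertible one, so both unknowns are $O(\gamma_n)$.
\end{proof}

\begin{theorem}\label{thm:larger}
Let $a>0$, and let $V$ be real, analytic on $\RR$ and $1$-periodic. There is a B\'ezout domain $\mathcal S$ with $\Ring_V\subset\mathcal S\subset\cA$ if and only if $V$ is finite-gap on $[0,1]$. If $V$ is not finite-gap, the ideal $(S,\,C',\,S'-C)$ is principal in no ring between $\Ring_V$ and $\cA$.
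\end{theorem}

\begin{proof}
If $V$ is finite-gap, take $\mathcal S=\Ring_V$. Suppose it is not. By Remark~\ref{rem:smooth} and Theorem~\ref{thm:inverse}, $C$ and $S$ are algebraically independent over $K$.

\textbf{Step 1.} For infinitely many $n$, the functions $C'$ and $S'-C$ do not both vanish at $z_n$. Otherwise $\rho_1=C'/S$ and $\rho_2=(S'-C)/S$ would have finitely many poles. They are polynomially bounded on the circles $|k|=\pi(n+\frac12)$, so they would be rational. Then $1=\det\Phi=C^2+\rho_2CS-\rho_1S^2$ would be an algebraic relation.

\textbf{Step 2.} Let $\Delta_n$ be the image of the disc $|k-i\pi n|\leqslant1$ under the branch $s=k/\sqrt a+O(1)$ of the solution of $\sigma(s)=k^2$. On $\Delta_n$ we have $\re s=O(1)$ and $|s|=O(n)$. Each element of $\cA$ is therefore bounded there by $e^{o(n)}$. By \eqref{eq:asym} and Rouch\'e's theorem, for large $n$ the only zero of $S$ in $\Delta_n$ is the point $s_n$ corresponding to $z_n$, and $1/S=O(n)$ on $\partial\Delta_n$.

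Suppose that $h$ generates the ideal in a subring of $\cA$. As $h$ is a combination of the three generators, Lemma~\ref{lem:gap} gives
\[
 |h(s_n)|\leqslant e^{-\eta n+o(n)} .
\]
As $h$ divides all three generators, it has no zero in $\Delta_n$ for the large indices $n$ of Step~1. Write $S=gh$ with $g\in\cA$. Then $|1/h|=|g/S|\leqslant e^{o(n)}$ on $\partial\Delta_n$. The maximum principle yields $|1/h(s_n)|\leqslant e^{o(n)}$ for these $n$, a contradiction.
\end{proof}

\section{An example: two branches with a periodic potential}\label{sec:example}

Let $V$ be real, even and periodic. Take two copies of a period $[0,\ell]$, with the boundary conditions
\[
 w_1(0)=0,\qquad w_2'(0)=0,\qquad w_1(\ell)=w_2'(\ell)=u .
\]
We do not rescale $\ell$ to $1$, and we write $\Phi=\Phi(\ell,0)$. The system is generated by $\omega_1=w_1'(0)$ and $\omega_2=w_2(0)$, with the relation
\[
 S\omega_1-C'\omega_2=0 .
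\]
Evenness gives $C=S'$. So $S$ and $C'$ vanish together exactly when $\Phi=\pm I$, that is, at a gap which has collapsed to a point.

First take the Lam\'e potential $V=2\varrho\,\mathrm{sn}^2x$, where $\mathrm{sn}$ has modulus $\sqrt\varrho$ and $0<\varrho<1$. It is finite-gap, with
\[
 F=z+1+\varrho-\varrho\,\mathrm{sn}^2x,\qquad R=Q=(z+\varrho)(z+1)(z+1+\varrho).
\]
At $x=0$ and $x=\ell$, the triple $(F,G,H)$ equals $(f,0,h)$, where $f=z+1+\varrho$ and $h=zf+\varrho$. Equations \eqref{eq:lax} say that $N=\left(\begin{smallmatrix}-G&F\\H&G\end{smallmatrix}\right)$ satisfies $N(x)\Phi(x,0)=\Phi(x,0)N(0)$. Hence $\Phi$ commutes with $N(0)$, which gives $hS=fC'$. With $\theta=(C'-zS)/\varrho\in\Ring_V$ we get $S=\theta f$ and $C'=\theta h$. Put $z=\sigma$ and
\[
 y=(\omega_1-\sigma\omega_2)/\varrho,\qquad \tau=f\omega_1-h\omega_2 .
\]
Then $\omega_1=hy-\sigma\tau/\varrho$ and $\omega_2=fy-\tau/\varrho$, and the relation becomes $\theta\tau=0$. Thus
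\[
 \Sigma\cong\Ring_V\,y\oplus\Ring_V/(\theta),
\]
and $y$ is a flat output of the controllable part.

Now take the Mathieu potential $V=\varepsilon\cos2\pi x$ with real $\varepsilon\ne0$ and $\ell=1$, and let $a>0$. By Ince's theorem \cite{Ince} no gap collapses, so the network is spectrally controllable. Suppose that $g_1S+g_2C'=1$ with $g_1,g_2\in\cA$. Evaluating at $s_n$ and using Lemma~\ref{lem:gap} gives $1\leqslant e^{-\eta n+o(n)}$, which is absurd. However small $\varepsilon$ is, the system has no basis even after extension of scalars to $\cA$.

The same phenomenon occurs for parabolic equations. Every nonnegative square summable sequence is the sequence of gap lengths of a real, even, $1$-periodic potential in $L^2(0,1)$ \cite{GT}. Choose $\gamma_n=e^{-n^3}$ and $a=0$. The network is again spectrally controllable. Elements of $\cA$ are bounded by $e^{O(n^2)}$ at $s=(z_n-c)/b$, so Lemma~\ref{lem:gap} again excludes a basis over $\cA$.

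\section{Conclusion}

For commensurate networks with integrable potentials, the B\'ezout property of \cite{WM} and the resulting spectral test for freeness hold over $\Ring_V$ exactly when the potential is admissible. The constant coefficient theory belongs to the rational spectral curve, and the same algebra works on the curves of higher genus. For real, analytic, periodic potentials and $a>0$, further operators of compact support do not enlarge the class on which the B\'ezout property holds.

We have not determined which nonperiodic potentials admit a B\'ezout domain between $\Ring_V$ and $\cA$. Nor have we treated a spatially varying damping coefficient, which would require an analogue of Theorem~\ref{thm:inverse} for quadratic operator pencils.

\appendix
\section{Curves parametrized by functions of exponential type}\label{app}

By Picard's theorem, an affine curve parametrized by entire functions is rational and has at most two places at infinity. We need a version for curves whose coefficients depend algebraically on the parameter. Far more general results of this kind are known in value distribution theory \cite{Yam}, but our growth conditions permit a short direct proof. It uses an auxiliary function, as in Runge's method, and the passage to an unramified covering familiar from proofs of Siegel's theorem \cite{CZ}.

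For $r>0$ let
\[
 U_r=\{k:\ |k|>r,\ -\pi/4<\arg k<5\pi/4\}.
\]
This domain is simply connected. Let $\fM$ be the field of germs at infinity of functions meromorphic on some $U_r$. Let $\fH\subset\fM$ be the ring of germs which are holomorphic and $O(e^{A|k|})$ on some $U_r$, for some $A$. The usual bound for the roots of a monic polynomial shows that $\fH$ is integrally closed in $\fM$.

We embed $K$ in $\fM$ by $z=k^2$. All branches of an algebraic function are single valued on $U_r$ for large $r$. The elements of $\fM$ algebraic over $K$ thus form an algebraic closure $\bar K$. By Puiseux's theorem, each nonzero element of $\bar K$ is asymptotic to a nonzero multiple of $k^\nu$, $\nu\in\QQ$. In particular $\bar K\subset\fH$.

Carlson's theorem \cite[\S5.8]{Tit} states that a function of exponential type in a half-plane, continuous up to the boundary line and exponentially decreasing along it, is zero. Consequently,
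\begin{equation}\label{eq:carlson}
 g\in\fH,\quad g(k)=O(e^{-\varepsilon|k|})\ \text{ for some $\varepsilon>0$ as $k\to\pm\infty$}\quad\Longrightarrow\quad g=0 .
\end{equation}
Indeed, $k\mapsto k+r^2/k$ maps $\{|k|>r,\ \im k>0\}$ conformally onto the upper half-plane and moves each point by at most $r$.

\begin{proposition}\label{prop:picard}
Let $B_0\subset\fH$ be a finitely generated $\bar K$-algebra of transcendence degree one. Assume that it contains an element $f$ with $\log|f(k)|\sim|k|$ as $k\to\pm\infty$ on the real axis. Let $\fF$ be its field of fractions, and let $Z$ be the finite set of places of $\fF/\bar K$ at which some element of $B_0$ has a pole. Then:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item The limits $v_\pm(g)=-\lim_{k\to\pm\infty}|k|^{-1}\log|g(k)|$ exist for all $g\in\fF^\times$, and $v_\pm$ are positive multiples of the order functions of places $P_\pm\in Z$.
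\item $Z=\{P_+,P_-\}$, where possibly $P_+=P_-$.
\item $\fF$ has genus zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By its growth, $f$ is transcendental over $\bar K$. So each $g\ne0$ satisfies an equation $\sum_{j=0}^np_jg^j=0$ with $p_j\in\bar K[f]$ and $p_0p_n\ne0$. If $p_j\ne0$ has degree $d_j$ in $f$, then $\log|p_j|=(d_j+o(1))|k|$ on the real axis. Hence $g$ has neither zeros nor poles at large real $k$. At each such point, the moduli of the two largest terms of the equation differ by a factor of at most $n$. Thus $|k|^{-1}\log|g(k)|$ is within $o(1)$ of the finite set of numbers $(d_i-d_j)/(j-i)$. By continuity it converges on each half-axis.

The maps $v_\pm$ are then valuations of $\fF$. They are trivial on $\bar K$, and $v_\pm(f)=-1$. So they belong to places at which $f$ has a pole.

(b) The integral closure $B$ of $B_0$ in $\fF$ is the ring of functions without poles outside $Z$, and $B\subset\fH$. Suppose that $Z$ contains a place $P\notin\{P_+,P_-\}$. By the Riemann--Roch theorem there is a nonzero $g\in\fF$ whose only pole is $P$ and which vanishes at $P_+$ and $P_-$. Then $g\in\fH$ and $v_\pm(g)>0$, contrary to \eqref{eq:carlson}.

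(c) Suppose that the genus is positive. Then there is a divisor $D$ whose class has order three; let $3D$ be the divisor of $g$. In the Dedekind domain $B$, the fractional ideal $gB$ is the cube of a fractional ideal $(g_1,g_2)$. Hence $gB=(g_1^3,g_2^3)$, that is,
\[
 g_1^3=b_1g,\qquad g_2^3=b_2g,\qquad g=b_3g_1^3+b_4g_2^3,\qquad b_1,\dots,b_4\in B .
\]
For large $r$, the four functions $b_i$ are holomorphic on $U_r$. At each point of $U_r$, the order of the meromorphic function $g$ is therefore three times the smaller of the orders of $g_1$ and $g_2$. Since $U_r$ is simply connected, $g$ has a cube root in $\fM$.

The extension $\fF(g^{1/3})/\fF$ has degree three, because $D$ is not principal, and it is unramified. The integral closure of $B$ in it is a finitely generated $\bar K$-algebra which lies in $\fH$ and contains $f$. Its set of poles is the preimage of $Z$, which has at least three elements. This contradicts (b), applied to that algebra.
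\end{proof}

\end{document}
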